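# Finding a Rare Selective Peptide in a Few Rounds: The Optimal Batch-size Exponent for Additive Scores with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for a sequence of length $L$ that passes a fixed number of pass/fail assays. Each assay thresholds an unknown additive score. A single substitution and the assay error are each at most one score unit. Under a known product distribution with letter probabilities bounded below, each score takes each sign with frequency at least $q$, and sequences clearing all thresholds by $\Delta$ have frequency at least $p$. If $\Delta$ exceeds a fixed power of $\log(L/pq)$, we show that $R\ge2$ rounds of
$$q^{-1}\,(1+\sqrt L/\Delta)^{1/(R-1)}\,\mathrm{polylog}(L/pq)$$
tests find a hit with probability at least $9/10$. This can be far fewer tests than there are unknown parameters. The exponent $1/(R-1)$ is optimal, already for two assays, and a single round can require $p^{-1+o(1)}$ tests. The results are asymptotic in $L$.

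**Contents**

1. Searching for a Hit without Learning the Model
2. Why Smaller Batches Fail
3. Scope of the Assumptions

## 1 Searching for a Hit without Learning the Model

### 1.1 Problem Formulation

Let $E=E_1\times\dots\times E_L$ be a set of peptides, where $L\ge3$ and $E_j$ is the finite set of amino acids allowed at position $j$. We think of $L$ as shorter than the best known substrate, so that any hit in $E$ is an improvement.

Testing $x\in E$ returns $r$ binary labels $y_1(x),\dots,y_r(x)$, and $x$ is a *hit* if they all equal 1. In the study that introduced the POOL method [13], $r=3$: two enzymes must act on the peptide and a third must not. Tests are run in $R$ rounds, and each batch may depend on the labels from earlier rounds. That study had four rounds.

POOL chooses a batch greedily to maximize the probability that it contains a hit, and comes within a factor $1-1/e$ of the best batch [13]. Later work on solution portfolios [6] and first-hit design [15] also optimizes one batch at a time. Comparing with the best batch does not tell us whether any batch is likely to succeed. We ask how large the batches must be, and how much an additional round saves.

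There are two standard answers. If hits have frequency $p$, screening finds one in about $1/p$ tests, and without structure one cannot do essentially better (see, e.g., [9, Proposition 1]). Alternatively, one can learn a linear classifier for each label and then optimize. Active learning does this efficiently in several settings [2, 5, 8], but the number of tests grows at least linearly with the dimension, here $L$.

We show that both costs can be avoided. Sect. 1.2 states the model. Sect. 1.3 gives the algorithm and its guarantee. Sect. 2 proves the lower bound, and Sect. 3 discusses the assumptions.

### 1.2 Activity Model: Additive Scores

A function on a product set is *additive* if it is a constant plus a sum of functions of single coordinates. The log-odds of a Naïve Bayes classifier is additive, and [13] fits one such classifier per criterion. We therefore give criterion $i$ an unknown additive score $a^i:E\to\mathbb R$. We place no prior on the scores, and they may be related in any way. For example, separating two similar enzymes makes one score nearly the negative of another.

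We are given a product distribution $\pi$ on $E$ under which every letter has probability at least $\alpha$ at its position. We assume the following for every $i$.

- **(A1)** Changing one letter changes $a^i$ by at most 1.
- **(A2)** $y_i(x)=1$ if $a^i(x)\ge1$, and $y_i(x)=0$ if $a^i(x)\le-1$. In between, the label may be adversarial.
- **(A3)** $\pi(a^i\ge0)\ge q$ and $\pi(a^i\le0)\ge q$.

We also assume that hits with a margin exist.

- **(A4)** $\pi(\min_i a^i\ge\Delta)\ge p$.

The case of interest is $p\ll q$, where each criterion is easy to meet alone but hard to meet together with the others. The algorithm knows $\pi,r,p,q,\Delta$ and $R$. We write
$$\Lambda=\frac r\alpha\ln\frac L{pq},\qquad g=\Big(1+\frac{\sqrt L}\Delta\Big)^{1/(R-1)}.$$
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 1.3 The Search Plan: Learning on a Random Chimeric Library

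We restrict the search to a random library on which each score has only $O(\Lambda^3)$ parameters. Sect. 1.3.1 states the algorithm and the theorem. Sect. 1.3.2 shows that the library retains the hits. Sect. 1.3.3 and 1.3.4 show that binary labels determine a score on the library to high precision. Sect. 1.3.5 completes the proof.

#### 1.3.1 The Algorithm and Its Performance Guarantee

Let $D$ be a large absolute constant, and put
$$k=\lceil D^4\Lambda^2\rceil,\qquad m=\lceil10^4\Lambda\rceil,\qquad d=2km+1.$$
Assign each position independently and uniformly to one of $k$ *blocks*. Draw $m$ independent *parents* from $\pi$. For $z\in[m]^k$, the *chimera* $z$ copies block $b$ from parent $z_b$. These chimeras form the *library*, and $P$ denotes the uniform distribution on $[m]^k$.

Each score induces an additive function on $[m]^k$, which we denote by the same letter. For additive $w$ on $[m]^k$, let $\|w\|_*$ be the largest change in $w$ caused by changing one coordinate.

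Additive models on block chimeras are used in protein engineering [10]. Random embeddings are used in Bayesian optimization [11, 14], with guarantees for objectives of low effective dimension. Here all $L$ positions may matter.

On the library we test only chimeras whose labels remain in doubt, following Cohn, Atlas and Ladner [4]. A set $W$ of additive functions *settles $z$ as positive* if $w(z)\ge1$ for all $w\in W$. It *settles $z$ as negative* if $w(z)\le-1$ for all $w\in W$. Binary labels do not reveal the scale of a score, so we keep one set $W$ for each guess $S$ of that scale. For suitable absolute constants $C_1\ll C_2$, let
$$N_t=\lceil C_1\Lambda^{14}g^t/q\rceil,\qquad M_0=\lceil C_2\Lambda^{14}g/q\rceil.$$

**Algorithm 1.** (Chimeric Search)

```
Require: π, r, p, q, Δ, R.
 1: Draw the blocks and the parents.
 2: For each criterion i and each power of two S in [1, L], let W(i,S)
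    be the set of additive w on [m]^k with ||w||_* ≥ S.
 3: for t = 1 to R−1 do
 4:    Draw N_t independent chimeras from P.
 5:    For each (i,S), select the first M_0 of them that W(i,S) does not
       settle (all such chimeras, if there are fewer).
 6:    Test the selected chimeras as one batch.
 7:    For each tested z and each (i,S), impose on W(i,S) the constraint
       w(z) ≥ −1 if y_i(z) = 1, and w(z) ≤ 1 if y_i(z) = 0.
 8: end for
 9: Draw ⌈10/p⌉ independent chimeras from P, without testing them.
10: For each (S_1,…,S_r), select one of these that every W(i,S_i) settles
    as positive, if there is one. Test the selections as the last batch.
```

Each $W(i,S)$ is a union of at most $km^2$ polyhedra, so settling can be decided by linear programming. For fixed $r$, the computation is polynomial in $L$, $R$, $1/\alpha$, $1/p$ and $1/q$.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Assume (A1)–(A4), $\Delta\ge C_0\Lambda^8$ and $2\le R\le2+\log_2L$. Then Algorithm 1 tests a hit with probability at least $9/10$. Each of its first $R-1$ rounds uses at most
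$$C\,\Lambda^{15}\,q^{-1}\Big(1+\frac{\sqrt L}\Delta\Big)^{1/(R-1)}$$
tests, and its last round uses at most $(1+\log_2L)^r$.

For fixed $r,\alpha,q$, taking $R=2+\lfloor\log_2L\rfloor$ gives $\mathrm{polylog}(L/p)$ tests in total.

The proof rests on four lemmas, and we assume the hypotheses of the theorem throughout. We choose $D$ first, then $C_1$ and $C_2$, and finally $C_0$. By (A1), (A3) and (A4) we have $L\ge\Delta\ge C_0$, so $L$ may be assumed large.

#### 1.3.2 The Library Retains Rare Events

The first lemma holds for every set of peptides and does not use additivity. It is a relative-error version, for product distributions, of the sampling property of random subcubes, which Amireddy et al. [1] also prove by hypercontractivity.

**Lemma 1.** Let $H\subseteq E$ be nonempty, and suppose $\beta=(2/\alpha)\ln(1/\pi(H))\le k$. Then $P(H)\ge\pi(H)/2$ with probability at least $1-16\beta/m$ over the library.

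*Proof.* Let $T_t$ be the noise operator that keeps each letter with probability $t$ and otherwise redraws it from $\pi$. The General Hypercontractivity Theorem [12, Chapter 10] states that
$$\|T_\rho f\|_2\le\|f\|_{v/(v-1)}\qquad\text{for }v>2\text{ and }0\le\rho\le(v-1)^{-1/2}\alpha^{1/2-1/v}.$$
For $0<t<\alpha$, take $\rho=\sqrt t$ and $v=1+\alpha/t$. Then $\langle1_H,T_t1_H\rangle\le\pi(H)^{2-2/v}$, and hence
$$\langle1_H,T_t1_H\rangle\le\pi(H)^2e^{\beta t}.\tag{1}$$
At $t=0$, (1) is an equality. For $t\ge\alpha$ its right side is at least 1. So (1) holds on $[0,1]$.

Each fixed chimera has law $\pi$, so $\mathbb E\,P(H)=\pi(H)$. If two indices agree in $J$ blocks, then each position independently lies in a shared block with probability $J/k$. Both chimeras therefore lie in $H$ with probability $\langle1_H,T_{J/k}1_H\rangle$. For two independent uniform indices, $J$ is binomial with parameters $k$ and $1/m$. Thus
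$$\frac{\mathbb E[P(H)^2]}{\pi(H)^2}\le\Big(1+\frac{e^{\beta/k}-1}m\Big)^k\le e^{2\beta/m}.$$
We may assume $2\beta\le m$, since otherwise the claim is empty. The variance of $P(H)/\pi(H)$ is then at most $4\beta/m$, and Chebyshev's inequality gives the result. $\square$

#### 1.3.3 Scores Are Smoothly Distributed on the Library

Fix a criterion and write $a=a^i$. A block can have an effect much larger than $\Delta$. We show that the values of $a$ on the library are nevertheless spread evenly down to scale 1.

Let $\sigma^2=\mathrm{Var}_\pi\,a$ and $\omega=\sigma/(D\sqrt\Lambda)$. Let $Y_{b,l}$ be the contribution to $a$ of block $b$ of parent $l$, minus its mean under $\pi$. Define
$$G(t)=\sum_{b=1}^k\Big(1-\Big|\frac1m\sum_{l=1}^me^{\mathrm itY_{b,l}}\Big|^2\Big).$$
We will use the following consequence of Taylor's theorem. If $\mathbb EX=0$ and $|tX|\le1$, then
$$|\mathbb Ee^{\mathrm itX}|\le1-\tfrac12t^2\mathbb EX^2+\tfrac16t^2\mathbb EX^2\le e^{-t^2\mathbb EX^2/3}.\tag{2}$$

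**Lemma 2.** We have $\Delta/(5\sqrt\Lambda)\le\sigma\le\sqrt L/2$. With probability at least $1-1/(100r)$, the following all hold:

(a) $\|a\|_*\le\omega$;

(b) $\sigma^2/4\le\mathrm{Var}_P\,a\le2\sigma^2$;

(c) $\int_{1/\omega\le|t|\le1}e^{-G(t)/8}\,dt\le L^{-2}$.

*Proof.* The upper bound on $\sigma$ follows from (A1). By Bernstein's inequality, $a$ deviates from its mean by $\sigma\sqrt{2\Lambda}+2\Lambda/3$ or more in a given direction with probability at most $e^{-\Lambda}<pq$. So (A3) and (A4) give $\Delta\le2\sigma\sqrt{2\Lambda}+4\Lambda/3$, which implies the lower bound. In particular, $\omega$ and $\sigma^2/k$ both exceed $D^2\Lambda$ when $C_0$ is large.

Let $v_b$ be the variance under $\pi$ contributed by block $b$. As a function of the random assignment, it is a sum of independent terms in $[0,1]$, and its mean is $\sigma^2/k$. By Chernoff's bound, all $v_b$ lie in $[\sigma^2/(2k),\,2\sigma^2/k]$ except with probability $2ke^{-D^2\Lambda/8}$. Fix such an assignment. The $Y_{b,l}$ are now independent.

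For (a), Bernstein's inequality gives
$$\mathbb P(|Y_{b,l}|>\omega/2)\le2e^{-c\min(k\omega^2/\sigma^2,\ \omega)}\le2e^{-cD^2\Lambda}.$$
So (a) fails with probability at most $2km\,e^{-cD^2\Lambda}$.

For (b), $\mathrm{Var}_P\,a$ is a sum of $k$ independent empirical variances, with total mean $(1-1/m)\sigma^2$. The $b$th has second moment at most $\mathbb EY_{b,1}^4\le3v_b^2+v_b\le16\sigma^4/k^2$. By Chebyshev's inequality, (b) fails with probability at most $256/k$.

For (c), let $1/\omega\le|t|\le1$. Applying (2) at each position gives
$$\mathbb EG(t)=\Big(1-\frac1m\Big)\sum_b\big(1-|\mathbb Ee^{\mathrm itY_{b,1}}|^2\big)\ge\frac k2\big(1-e^{-t^2\sigma^2/(3k)}\big)\ge cD^2\Lambda.$$
The terms of $G(t)$ are independent and lie in $[0,1]$, so $\mathbb Ee^{-G(t)/8}\le e^{-cD^2\Lambda}$. By Markov's inequality, (c) fails with probability at most $2L^2e^{-cD^2\Lambda}$.

The constants $c$ here do not depend on $D$. Since $L\le e^\Lambda$ and $r\le\Lambda$, the four failure probabilities sum to at most $1/(100r)$ for large $D$. $\square$

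Call the library *good* if $P(\min_ia^i\ge\Delta)\ge p/2$ and, for every criterion, (a)–(c) hold and $P(a\ge0),P(a\le0)\ge q/2$. Applying Lemma 1 to these $2r+1$ events costs at most $96\Lambda/m<1/100$ in probability. So the library is good with probability at least $0.98$. We fix a good library from now on.

We next tilt $P$ so that the mean of $a$ lies at the threshold. Let $\psi(\theta)=\ln\mathbb E_Pe^{\theta a}$. Since both signs have frequency at least $q/2$, we have $\psi\ge\ln(q/2)\ge-\Lambda$ everywhere.

For $|\theta|\le\theta_0=1/(2\omega)$, the measure $e^{\theta a-\psi(\theta)}P$ is a product measure. By (a), each factor has density in $[1/2,2]$ relative to the uniform distribution. By (b), it follows that $\sigma^2/8\le\psi''(\theta)\le4\sigma^2$.

If $\psi'$ had no zero in $[-\theta_0,\theta_0]$, then at one endpoint $\psi\le-\sigma^2\theta_0^2/16=-D^2\Lambda/64$. This is impossible for $D>8$. Let $\theta$ be a zero of $\psi'$ in this interval, and set $Z=e^{\psi(\theta)}$, $Q=e^{\theta a}P/Z$ and $s^2=\mathrm{Var}_Q\,a$. Then
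$$\mathbb E_Qa=0,\qquad\frac q2\le Z\le1,\qquad\frac\sigma3\le s\le2\sigma,\qquad\frac12\le\frac{P(z)}{ZQ(z)}\le2\ \text{ when }|a(z)|\le\omega.\tag{3}$$

Until the end of Sect. 1.3.4, expectations and the $L^2$ norm $\|\cdot\|$ refer to $Q$. Put $U=a/s$ and $\tau=\omega/s\le3/D$. Then $U=\sum_bU_b$ has variance 1, and the $U_b$ are independent, centered and bounded in absolute value by $\tau$.

Write any additive $f$ as $f_0+\sum_bf_b$, with $f_0$ constant and each $f_b$ centered. Every value of a coordinate has probability at least $1/(2m)$, so Cauchy–Schwarz gives
$$\|f\|_\infty\le\sqrt d\,\|f\|.\tag{4}$$

We examine thin slices of the library through the Fejér kernel $K(v)=(1-\cos v)/(\pi v^2)$; in the kernel and in Fourier integrals, $\pi$ is the usual number. For a width $\rho\in[1/s,\tau]$ and a center $u$, define the positive measure
$$\nu_u(f)=\mathbb E\Big[\frac f\rho\,K\Big(\frac{U-u}\rho\Big)\Big]=\frac1{2\pi}\int(1-\rho|t|)_+\,e^{-\mathrm itu}\,\mathbb E[fe^{\mathrm itU}]\,dt.\tag{5}$$

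**Lemma 3.** Let $f$ be additive with $\mathbb E[fU]=0$. For all $u,u'$:

(a) $\nu_u(1)\le C$ and $Q(|U-u|\le\rho)\le C\rho$, and $\nu_u(|U-u|\ge h)\le C\rho/h$ for $h\ge\rho$;

(b) $|\nu_u(f)-\nu_{u'}(f)|\le C|u-u'|\,\|f\|$;

(c) if $|u|\le\tau$, then $\nu_u(f^2)\ge\|f\|^2/4$, and in particular $\nu_u(1)\ge1/4$.

*Proof.* Assume $\|f\|=1$. Let $\varphi_b(t)=\mathbb Ee^{\mathrm itU_b}$. Let $\Pi$ be the product of all the $\varphi_b$, and let $\Pi_b$ and $\Pi_{bb'}$ be that product with the indicated factors omitted. Put $\Phi=\max_{b\ne b'}|\Pi_{bb'}|$, which bounds the modulus of all these products.

For $|t|\le1/\tau$, (2) gives $\Phi(t)\le e^{-t^2(1-2\tau^2)/3}\le e^{-t^2/4}$.

For larger $t$, write $1-|\varphi_b(t)|^2=\mathbb E[1-\cos t(U_b-U_b')]$, with $U_b'$ an independent copy of $U_b$. By the density bound on the factors of $Q$, this is at least a quarter of the $b$th term of $G(t/s)$. Hence $\Phi(t)\le e^{-(G(t/s)-2)/8}$. Lemma 2(c) and $s\le\sqrt L$ now give
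$$\int_{1/\tau\le|t|\le s}(1+|t|)^2\Phi\,dt\le6L^{-1/2}.$$
Consequently there is an absolute constant $T$, independent of $D$, such that
$$\int_{|t|\le s}(1+|t|)^2\Phi\,dt\le C,\qquad\int_{T\le|t|\le s}(1+|t|)^2\Phi\,dt\le\frac1{10},\qquad\int_{|t|\ge T}e^{-t^2/2}dt\le\frac1{10}.\tag{6}$$

The integrand in (5) vanishes for $|t|>s$, so $\nu_u(1)\le C$. Since $K\ge c$ on $[-1,1]$, the second claim of (a) follows. For the third, use $K(v)\le v^{-2}$. The set $\{j\rho\le|U-u|<(j+1)\rho\}$ then has $\nu_u$-mass at most $C/j^2$, and we sum over $j\ge\lfloor h/\rho\rfloor$.

Let $\chi_b(t)=\mathbb E[f_be^{\mathrm itU_b}]$. Since $f_b$ is centered, $|\chi_b|\le|t|\,\|f_b\|\,\|U_b\|$. Thus $\sum_b|\chi_b|\le|t|$ and $\sum_b|\chi_b|^2\le t^2\tau^2$. By independence,
$$\mathbb E[fe^{\mathrm itU}]=f_0\Pi+\sum_b\chi_b\Pi_b,$$
which has modulus at most $(1+|t|)\Phi$. With (5) and (6), this proves (b).

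Similarly,
$$\mathbb E[f^2e^{\mathrm itU}]=f_0^2\Pi+\sum_b\mathbb E[f_b^2e^{\mathrm itU_b}]\,\Pi_b+2f_0\sum_b\chi_b\Pi_b+\sum_{b\ne b'}\chi_b\chi_{b'}\Pi_{bb'},\tag{7}$$
which has modulus at most $(1+|t|)^2\Phi$. For $|t|\le T$ we have the following estimates, with constants depending only on $T$.

- Since $\ln\varphi_b=-t^2\|U_b\|^2/2+O(\tau\|U_b\|^2)$, each of $\Pi,\Pi_b,\Pi_{bb'}$ equals $e^{-t^2/2}+O(\tau)$.
- $\mathbb E[f_b^2e^{\mathrm itU_b}]=\|f_b\|^2(1+O(\tau))$.
- $\chi_b=\mathrm it\,\mathbb E[f_bU_b]+O(\tau\|f_b\|\|U_b\|)$. Since $\sum_b\mathbb E[f_bU_b]=0$, this gives $\sum_b\chi_b=O(\tau)$.

The first two terms of (7) therefore sum to $e^{-t^2/2}+O(\tau)$, and the third is $O(\tau)$. The fourth is
$$e^{-t^2/2}\Big(\big(\textstyle\sum_b\chi_b\big)^2-\sum_b\chi_b^2\Big)+O(\tau)\big(\textstyle\sum_b|\chi_b|\big)^2=O(\tau).$$
Also $(1-\rho|t|)_+e^{-\mathrm itu}=1+O(\tau)$ when $|u|\le\tau$ and $|t|\le T$. So (5) and (6) yield
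$$2\pi\,\nu_u(f^2)\ge\sqrt{2\pi}-\tfrac15-O(\tau).$$
This exceeds $\pi/2$ for large $D$, which proves (c). $\square$

#### 1.3.4 A Model That Rarely Errs Is Correct Away from the Threshold

A small error frequency would not be enough by itself, because the hits may be much rarer than the errors. The next lemma converts a small error frequency into a guarantee at *every* chimera away from the threshold. It plays the role of a bound on the disagreement coefficient [7].

Let $S$ be the power of two with $S\le\|a\|_*<2S$. Since $\mathrm{Var}_P\,a\le k\|a\|_*^2/4$, Lemma 2 gives
$$\frac{c\Delta}{\Lambda^{3/2}}\le\frac\sigma{2\sqrt k}\le S\le\omega.\tag{8}$$
In particular, $S$ is one of the algorithm's guesses. We say that $w$ has a *conflict* at $z$ if $a(z)\ge1$ and $w(z)<-1$, or if $a(z)\le-1$ and $w(z)>1$.

**Lemma 4.** There is an absolute constant $\varepsilon>0$ such that the following hold whenever $d^2/\varepsilon^2\le\eta\le S/4$.

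(a) $P(|a|\le\eta)\le C\eta/\sigma$.

(b) Let $w$ be additive with $\|w\|_*\ge S$, and suppose its conflicts have $P$-measure at most $\varepsilon^3Z\eta/(2\sigma d^3)$. Then $w>1$ wherever $a\ge\eta$, and $w<-1$ wherever $a\le-\eta$.

*Proof.* Part (a) follows from (3) and Lemma 3(a) with $\rho=\eta/s$ and $u=0$.

For (b), put $h=\varepsilon\eta/(sd)$ and $\rho=\varepsilon h/d$. Then $1/s\le\rho\le h\le\varepsilon\tau/(4d)$. The constants $C$ below do not depend on $\varepsilon$.

For $|u|\le\tau/2$, call $z$ *exceptional for $u$* if $|U(z)-u|\ge h$ or $w$ has a conflict at $z$. Points with $|U-u|<h$ satisfy $|a|\le\omega$. By (3) and $K\le1/2$, the conflicts among them have $\nu_u$-mass at most
$$\frac1{Z\rho}\cdot\frac{\varepsilon^3Z\eta}{2\sigma d^3}=\frac{\varepsilon s}{2\sigma d}\le\frac\varepsilon d.$$
Together with Lemma 3(a), this gives
$$\nu_u(\text{exceptional for }u)\le C\varepsilon/d.\tag{9}$$

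Write $w=\lambda a+f$ with $\mathbb E[fU]=0$. We first show that $f$ is uniformly small. Let $B=3hs(1+|\lambda|)$.

At a point that is not exceptional for $2h$, we have $1\le hs<a<3hs$ and $w\ge-1$, so $f\ge-B$. Likewise $f\le B$ at points that are not exceptional for $-2h$. Writing $f_\pm$ for the positive and negative parts, (4) and (9) give
$$\nu_{2h}(f_-)+\nu_{-2h}(f_+)\le CB+C\varepsilon\|f\|/\sqrt d.$$
By Lemma 3(b), $\nu_{2h}(f)\le\nu_{-2h}(f_+)+Ch\|f\|$. Since $|f|=f+2f_-$ and $h\le\varepsilon/d$, we obtain
$$\nu_{2h}(|f|)\le CB+C\varepsilon\|f\|/\sqrt d.$$
On the other hand, Lemma 3(c) and (4) give $\nu_{2h}(|f|)\ge\|f\|/(4\sqrt d)$. For small $\varepsilon$ it follows that $\|f\|\le C\sqrt d\,B$. Hence
$$\|f\|_\infty\le CdB\le C\varepsilon\eta(1+|\lambda|)\le\eta(1+|\lambda|)/10.$$

We next bound $|\lambda|$ from below. We have
$$S\le\|w\|_*\le2S|\lambda|+2\|f\|_\infty\le2S|\lambda|+S(1+|\lambda|)/20.$$
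So $|\lambda|\ge1/3$, and therefore $\|f\|_\infty\le|\lambda|\eta/2$. Wherever $|a|\ge\eta$, the function $w$ thus has the sign of $\lambda a$ and satisfies $|w|\ge\eta/6>1$.

It remains to rule out $\lambda<0$. In that case every point with $a\ge\eta$ is a conflict. All points with $|U-\tau/2|<h$ have $a\ge\omega/4\ge\eta$, so every point is exceptional for $\tau/2$. For small $\varepsilon$, (9) then contradicts $\nu_{\tau/2}(1)\ge1/4$. $\square$

#### 1.3.5 Proof of Theorem 1

There are at most $r(1+\log_2L)\le3\Lambda$ pairs $(i,S)$, so the bounds on the batch sizes hold by construction.

Fix a good library and a criterion $i$. Let $S$ be as in (8) and $W=W(i,S)$. By (A2), $a\in W$ at all times.

Let $t_*$ be the least $t\ge1$ with $S/(4g^t)\le\Delta$. Since $S\le\sqrt L$, we have $t_*\le R-1$. Define
$$\eta_t=\frac S{4g^t}\quad(1\le t<t_*),\qquad\eta_{t_*}=\min(\Delta,S/4).$$
Each $\eta_t$ lies between $\min(\Delta,S/4)$ and $S/4$. Since $d\le C\Lambda^3$ and $\Delta\ge C_0\Lambda^8$, (8) shows that Lemma 4 applies to each $\eta_t$. It also shows that $\eta_t\ge\sigma/(8\sqrt k\,g^t)$.

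We need two events concerning the samples in line 4. Neither depends on the labels.

*First event: for each $t\le t_*$, every additive $w$ with no conflict in sample $t$ satisfies the measure bound of Lemma 4(b) for $\eta_t$.*

Within the fixed set $\{|a|\ge1\}$, the conflicts of $w$ are the points where $1+\mathrm{sign}(a)\,w<0$. These functions lie in a vector space of dimension at most $d$, so the conflict sets have VC dimension at most $d$. For such a class, $N\ge\max(d,8/\gamma)$ independent samples meet every set of measure greater than $\gamma$, except with probability at most $2(2eN/d)^d2^{-\gamma N/2}$ [3].

We may thus take $\gamma=Cd\ln N_t/N_t$, with failure probability $2^{-d}$ per round. The measure allowed by Lemma 4(b) is at least $cq/(\sqrt k\,d^3g^t)$. It therefore suffices that $N_t/\ln N_t\ge C\Lambda^{13}g^t/q$. This holds for large $C_1$, because $\ln N_t\le\ln C_1+C\Lambda$.

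*Second event: for each $t<t_*$, sample $t+1$ contains at most $M_0$ points with $|a|\le\eta_t$.*

By Lemma 4(a) and $S\le\sigma$, the expected number of such points is at most $CN_{t+1}/g^t$. This is at most $M_0/6$ for large $C_2$. By Chernoff's bound, the failure probability is at most $2^{-M_0}$ per round.

Since $r\le\Lambda$ and $R\le4\Lambda$, both events hold for all criteria with probability at least $0.99$. Assume that they do. We show by induction on $t\le t_*$ that, after round $t$, $W$ settles every chimera with $|a|\ge\eta_t$.

All unsettled points of sample $t$ are tested. For $t=1$ this holds because $N_1\le M_0$. For $t>1$ it follows from the induction hypothesis and the second event.

After the update, no $w\in W$ has a conflict at a tested point, by (A2). No $w\in W$ has a conflict at a settled point either, because $a\in W$. So no $w\in W$ has a conflict in sample $t$. The first event and Lemma 4(b) complete the induction.

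The set $W$ only shrinks after round $t_*$, so in line 10 it settles every chimera with $a\ge\Delta$ as positive. With probability at least $1-e^{-5}$, the sample in line 9 contains a chimera with $\min_ia^i\ge\Delta$. Line 10 then makes a selection for the correct tuple of guesses.

Each true score belongs to its correctly guessed set. The selected chimera therefore has $a^i\ge1$ for all $i$, and is a hit by (A2). The total failure probability is at most $0.02+0.01+e^{-5}<1/10$. $\square$

## 2 Why Smaller Batches Fail

The lower bound applies to every strategy. A strategy may be randomized, may know the prior, and may test any peptide in $E$. It thus covers POOL and the Bayes-optimal policy. The proof hides one scale of the score from each round, in the manner of lower bounds for parallel convex optimization going back to Nemirovski.

**Theorem 2.** Let $L$ be sufficiently large, $R\ge2$ and $1\le\Delta\le\sqrt L/\ln^2L$. Suppose
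$$1\le M\le\frac1{100R}\Big(\frac{\sqrt L}{2\Delta\ln L}\Big)^{1/(R-1)}.$$
Let $\pi$ be uniform on $\{\pm1\}^L$. There is a prior on pairs of scores, all satisfying (A1)–(A4) with noiseless labels $y_i=1\{a^i\ge0\}$, $q=1/3$ and $p=\exp(-(\frac12+o(1))\ln^2L)$, such that:

(a) every strategy with $R$ rounds of at most $M$ tests tests a hit with probability at most $1/10$;

(b) every strategy that uses one round, or that observes only whether each peptide is a hit, needs $p^{-1+o(1)}$ tests to succeed with probability $1/10$.

*Proof.* Let $n=\lfloor L/2\rfloor$. Split $x$ into $x',x''\in\{\pm1\}^n$, ignoring any leftover position. Define $\kappa$ by
$$\kappa^{R-1}=\Delta(1+\ln L)/\sqrt n.$$
The hypothesis on $M$ gives $RM\kappa\le1/100$. Also $1/\sqrt n\le\kappa^{R-1}\le\kappa$.

Put $s_t=\kappa^{t-1}/4$. Draw $\xi_1,\dots,\xi_{R-1},\zeta$ independently and uniformly from $\{\pm1\}^n$, and set
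$$F_t(x)=\sum_{u=1}^ts_u\,\xi_u\cdot x',\qquad F=F_{R-1},\qquad B(x)=\Delta\Big(\frac{\zeta\cdot x''}{\sqrt n}-\ln L\Big).$$
The two scores are $a^1=F$ and $a^2=B-F$.

*Every realization satisfies the assumptions.* The coefficients of $F$ have magnitude in $[1/8,1/2]$, and those of $B$ have magnitude at most $1/2$. This gives (A1). Each score has standard deviation at least $\sqrt n/8$ and mean $o(\sqrt n)$. The Berry–Esseen theorem then gives (A3), and also $\pi(F\ge\Delta)\ge1/3$.

For (A4), draw two independent uniform values of $x'$ and change the first into the second one position at a time. Each of the $n$ points produced is uniform. With probability at least $1/9$, $F$ moves from at most 0 to at least $\Delta$. Its steps have size at most 1, so it then visits $[\Delta,2\Delta]$. Hence $\pi(\Delta\le F\le2\Delta)\ge1/(9n)$.

Independently of $x'$, we have $B\ge3\Delta$ with probability $\exp(-(\frac12+o(1))\ln^2L)$, by the moderate-deviation estimate for the binomial distribution. When both events occur, both scores are at least $\Delta$.

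*Part (b).* Any hit has $B=a^1+a^2\ge0$. By Hoeffding's inequality, a peptide $x$ chosen independently of $\zeta$ satisfies
$$\mathbb P(x\text{ is a hit})\le e^{-(\ln^2L)/2}=p^{1-o(1)}.\tag{10}$$
Until its first hit, a strategy as in (b) follows a list that does not depend on the scores. A union bound proves (b).

*Part (a).* Fix the strategy's random choices. Consider a simulated run in which a test $x$ in round $t\le R-1$ is answered with $(1,0)$ if $F_t(x)>0$, and with $(0,1)$ otherwise. In this run, the tests of round $t$ depend only on $\xi_1,\dots,\xi_{t-1}$.

The simulated answer is correct whenever
$$|F_t(x)|>V:=|F(x)-F_t(x)|+|B(x)|.$$
Given $\xi_1,\dots,\xi_{t-1}$, the variable $V$ is independent of $\xi_t$, and
$$\mathbb EV\le2\kappa s_t\sqrt n+\kappa^{R-1}\sqrt n\le6\kappa s_t\sqrt n.$$
The values of $\xi_t\cdot x'$ are spaced 2 apart, and each has probability at most $1/\sqrt n$. Therefore
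$$\mathbb P(|F_t(x)|\le V)\le\frac{\mathbb EV/s_t+1}{\sqrt n}\le7\kappa.$$

So the real and simulated runs test the same peptides in all $R$ rounds, except with probability at most $7RM\kappa\le0.07$. The simulated tests are independent of $\zeta$, and there are at most $RM\le\sqrt n/100$ of them. By (10), they include a hit with probability at most $0.01$. $\square$

Take $\Delta=\ln^{17}L$ and the other parameters as in Theorem 2. Then $\Lambda=O(\ln^2L)$, so both theorems apply. For this class and fixed $R$, they determine the smallest batch size that gives success probability $9/10$ in the worst case:

| Rounds | 1 | 2 | 3 | 4 | $R\ge2$ |
|---|---|---|---|---|---|
| Batch size | $L^{(1/2+o(1))\ln L}$ | $L^{1/2+o(1)}$ | $L^{1/4+o(1)}$ | $L^{1/6+o(1)}$ | $L^{\frac1{2(R-1)}+o(1)}$ |

The one-round upper bound is attained by screening. For the same class, $\Theta(\log L/\log\log L)$ rounds are necessary and sufficient for batches of polylogarithmic size.

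**Remark.** Part (b) quantifies the value of recording each enzyme's label separately, as is done in [13]. On this class, replacing the labels by their product raises the total number of tests from polylogarithmic to superpolynomial in $L$.

## 3 Scope of the Assumptions

*Naïve Bayes labels.* Suppose that, independently across peptides, label $i$ equals 1 with probability $1/(1+e^{-\ell^i(x)})$. Suppose also that the log-odds $\ell^i$ is additive and changes by at most $\beta$ under one substitution. Set $a^i=\ell^i/\max(\beta,C'\Lambda)$. A newly tested peptide then violates (A2) with probability at most $re^{-C'\Lambda}$, and the algorithm makes at most $e^{C\Lambda}$ tests. So for a large constant $C'$, Theorem 1 holds with success probability $4/5$, provided the rescaled scores satisfy its other hypotheses.

*The factor $1/q$ is needed.* Take the single score $B$ from Sect. 2, and let $q=\pi(B\ge0)$. All tests before the first hit return the same label. Any $N$ tests therefore succeed with probability at most $Nq$.

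*Some margin is needed.* For even $L$, choose $x^*\in\{\pm1\}^L$ uniformly subject to $\sum_jx_j^*=0$. Use noiseless labels for the scores
$$a^1=\tfrac14\Big(\sum_jx_j-\frac{\mathrm{dist}(x,x^*)}L\Big),\qquad a^2=-\tfrac14\sum_jx_j,$$
where dist is Hamming distance. These satisfy (A1)–(A4) with $q=1/4$, $\Delta=0$ and $p=2^{-L}$. The only hit is $x^*$, and the labels of every other peptide are determined by $\sum_jx_j$. Any strategy needs $\Omega(2^L/\sqrt L)$ tests to succeed with constant probability.

We do not know whether a constant margin suffices. We have not optimized the powers of $\Lambda$, and Theorem 1 gives no numerical guarantee at the peptide lengths used in [13]. It determines how the cost scales.
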